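# Stability of the Bregman characterization for continuous losses, and the price of many classes

Claude

*Autonomous unpublished manuscript*

**Abstract** A loss whose expectation is always minimized by the posterior class probabilities is essentially a Bregman divergence. This paper studies what remains of this characterization when the posterior is optimal only up to an error $\varepsilon$. The loss may be any continuous function: no convexity, differentiability or Lipschitz condition is imposed. For every modulus of continuity and every fixed number of classes, we find the exact order of the worst uniform distance to a Bregman divergence, both for class labels and for soft labels. This distance tends to zero uniformly in the number of classes, but the uniform rate can be strictly slower. We bound the uniform rate from both sides, and determine its order for a family of slowly varying moduli.

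**Keywords** Bregman divergence · Posterior class probabilities · Proper loss · Stability · Cost-sensitive learning

## 1 Introduction

Cost-sensitive decisions are often made in two stages: posterior class probabilities are estimated by minimizing a loss, and the action with the least estimated cost is then selected. The first stage rests on a characterization, stated as Theorem 1 in Santos-Rodríguez et al. (2009), according to which the losses that lead to the posterior under every distribution are the Bregman divergences. A loss that has been smoothed, tabulated or learned from data may have this property only approximately. It is then natural to ask whether it is close to a Bregman divergence.

Three lines of earlier work bear on this question:

1. *Exact characterizations.* For class labels, see Savage (1971), Cid-Sueiro et al. (1999) and Gneiting and Raftery (2007). Banerjee et al. (2005) treat vector targets under smoothness conditions, and Abernethy and Frongillo (2012) treat general linear properties. Chodrow (2025) and Heskes (2025) give related characterizations through information identities and bias–variance decompositions. These results assume that the relevant property holds exactly.
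2. *Repair of improper rules.* A loss can be made proper by replacing each estimate with a best response to it (Brehmer and Gneiting 2020). In mechanism design, a device attributed to Nisan restores exact truthfulness at a square-root loss of revenue (see Gonczarowski and Weinberg 2018). Neither result asserts that the repaired rule is uniformly close to the original one.
3. *Approximate convex analysis.* Approximately convex functions are close to convex ones (Hyers and Ulam 1952), and an approximate subgradient is close to an exact subgradient at a nearby point (Brøndsted and Rockafellar 1965). Our question requires more: a single entropy whose gradient is nearly correct at every estimate, including the boundary of the simplex.

In this paper we prove a quantitative version of the characterization for all continuous losses, together with lower bounds. It shows two effects that the exact statement hides. Soft labels can be less stable than class labels, already with two classes. Also, for class labels, the optimal rate for a fixed number of classes need not hold uniformly as that number grows.

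The paper is organized as follows. Sect. 2 gives the definitions and the main theorem. Sect. 3 constructs the approximating divergences, and Sect. 4 proves the lower bounds. Sect. 5 evaluates the rates for several moduli, and Sect. 6 concludes.

## 2 Decision and learning

### 2.1 Cost-sensitive decision problems

Let $\mathcal U_L=\{u_1,\dots,u_L\}$ be the unit vectors representing $L\ge2$ classes, and let $\mathcal P_L$ be the probability simplex. We write $|p-y|=\frac12\|p-y\|_1$ for the total variation distance.

A decision problem assigns a cost vector $c(\mu)\in\mathbb R^L$ to each action $\mu$. Given the posterior $p$, an optimal action minimizes $p\cdot c(\mu)$. If $g(p)$ is the cost vector of such an action, then

$$p\cdot g(p)\le p\cdot g(y)\qquad\text{for all }p,y\in\mathcal P_L. \tag{1}$$

Any map $g:\mathcal P_L\to\mathbb R^L$ satisfying (1) is called *proper*.

### 2.2 Posterior probability estimation

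A *loss* is a function $D:\mathcal T\times\mathcal P_L\to\mathbb R$ of a target $d$ and an estimate $y$. We consider *hard labels*, $\mathcal T=\mathcal U_L$, as in Santos-Rodríguez et al. (2009), and *soft labels*, $\mathcal T=\mathcal P_L$. Expectations are understood conditionally on the observation, which we omit. In both cases we write

$$\ell(y)=(D(u_1,y),\dots,D(u_L,y)).$$

**Definition 1** An *entropy* is a function $h$, twice continuously differentiable near $\mathcal P_L$, that vanishes on $\mathcal U_L$ and has negative definite Hessian along the simplex. Its *Bregman divergence* is

$$D_h(p,y)=h(y)-h(p)+(p-y)\cdot\nabla h(y).$$

**Definition 2** The *defect* of $D$ and its *distance to the Bregman divergences* are

$$\operatorname{def}(D)=\sup_{d,\,y}\ E\{D(d,E\{d\})-D(d,y)\},$$

$$\Delta(D)=\inf_h\ \sup_{d\in\mathcal T,\ y\in\mathcal P_L}|D(d,y)-D(d,d)-D_h(d,y)|. \tag{2}$$

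The first supremum is over finitely supported random targets and all estimates. The infimum is over entropies.

The term $D(d,d)$ has no influence on learning. If $h$ gives error $\eta$ in (2), then, on any training set and in any model class, a minimizer of the average of $D$ minimizes the average of $D_h$ to within $2\eta$. Since Bregman divergences have zero defect, we also have $\operatorname{def}(D)\le2\Delta(D)$. Our subject is the reverse inequality.

**Definition 3** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. A loss *has modulus* $\omega$ if

$$|D(d,y)-D(d,y')|\le\omega(|y-y'|)\qquad\text{for all }d,y,y'.$$

Every continuous loss has a modulus, because the domain is compact and $\mathcal P_L$ is convex.

### 2.3 Stability of the characterization

Fix a modulus $\omega$ and $0<\varepsilon\le\omega(1)$. Let $W_L^{\rm hard}$ and $W_L^{\rm soft}$ be the suprema of $\Delta(D)$ over losses with modulus $\omega$ and defect at most $\varepsilon$, for hard and soft labels respectively.

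Define $\sigma\in(0,1]$, $\delta$, $N$ and $\Omega$ by

$$\sigma\omega(\sigma)=\varepsilon,\qquad \delta=\omega(\sigma),\qquad N=1+\lfloor\log_2(1/\sigma)\rfloor,\qquad \Omega=\sum_{k=0}^{N-1}\sqrt{\varepsilon\,2^k\omega(2^{-k})}.$$

For $0<s\le1$, put

$$\lambda_s(t)=\log_2(1+t/s),\qquad \Psi(s)=\min_{s\le t\le1}\ \omega(t)\,\frac{\lambda_s(1)}{\lambda_s(t)}.$$

We repeatedly use that $\omega(t)/t$ is nonincreasing. From this and the definitions,

$$\delta\min\{1,t/\sigma\}\le\omega(t),\qquad \delta/\sqrt2\le\Omega\le N\delta,\qquad \omega(s)\le\Psi(s)\le\lambda_s(1)\,\omega(s). \tag{3}$$

The function $\Psi$ is continuous and at most $\omega(1)$, so the equation $s\Psi(s)=\varepsilon$ has a largest solution $\sigma_*$. By (3), it differs from $\sigma$ by at most a logarithmic factor:

$$\sigma_*\le\sigma\le\sigma_*\log_2(1+1/\sigma_*). \tag{4}$$

We can now state the main theorem.

**Theorem 1** *There is an absolute constant $c>0$ such that the following hold for every modulus $\omega$, every $0<\varepsilon\le\omega(1)$ and every $L\ge2$.*

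1. *For hard labels,*
$$\delta/6\le W_L^{\rm hard}\le22\min\{\sqrt L\,\delta,\ \Psi(\sigma)\}.$$
2. *For soft labels,*
$$c\,(W_L^{\rm hard}+\Omega)\le W_L^{\rm soft}\le2W_L^{\rm hard}+15\,\Omega.$$
3. *When the number of classes is unrestricted,*
$$c\,\Psi(\sigma_*)\le\sup_L W_L^{\rm hard}\le22\,\Psi(\sigma).$$

For fixed $L$, the exact orders are therefore $\delta$ for hard labels and $\Omega$ for soft labels, with constants independent of $\omega$ and $\varepsilon$.

Taking $t=\sqrt\sigma$ in the definition of $\Psi$, and summing a geometric series, we also get

$$\Psi(\sigma)\le2\omega(\sqrt\sigma),\qquad \Omega\le4\sqrt{\delta\,\omega(1)}. \tag{5}$$

Thus, for every modulus, both distances tend to zero with $\varepsilon$, uniformly in $L$. In particular, a continuous loss has zero defect if and only if $\Delta(D)=0$. This is the classical characterization for continuous losses, with uniform limits of Bregman divergences included because we do not require smoothness or a unique minimizer.

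## 3 Designing Bregman divergences

Throughout this section, $D$ has modulus $\omega$ and defect at most $\varepsilon$. Labels are hard until Sect. 3.4.

### 3.1 From a proper map to an entropy

**Lemma 1** *If $g$ is proper and $\|g(y)-\ell(y)\|_\infty\le\eta$ for all $y$, then $\Delta(D)\le2\eta$. Conversely, if $h$ gives error $\eta$ in (2), then*

$$g_i(y)=D_h(u_i,y)+\ell_i(u_i)$$

*defines a proper map within $\eta$ of $\ell$, and $D_h(p,y)=p\cdot(g(y)-g(p))$.*

*Proof* The converse follows by substitution. For the first claim, let $H(z)=\inf_y z\cdot g(y)$ for $z\in\mathbb R^L$. This function is concave and Lipschitz. If $z$ has positive coordinates, (1) shows that $g(z/\|z\|_1)$ is a supergradient at $z$. It therefore equals $\nabla H(z)$ for almost every such $z$.

Let $Z$ have a smooth density supported in $(0,\gamma)^L$, and put $H_\gamma(y)=E\{H(y+Z)\}$. This function is smooth and concave. Since $\ell$ is uniformly continuous, as $\gamma\to0$ we have, uniformly on $\mathcal P_L$,

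$$\|\nabla H_\gamma(y)-\ell(y)\|_\infty\le\eta+o(1),\qquad H_\gamma(y)-y\cdot\nabla H_\gamma(y)=E\{Z\cdot\nabla H(y+Z)\}=o(1).$$

Hence $D_{H_\gamma}(u_i,y)=\partial_iH_\gamma(y)-\partial_iH_\gamma(u_i)+o(1)$, which is within $2\eta+o(1)$ of $\ell_i(y)-\ell_i(u_i)$. Subtracting $\gamma\|y\|_2^2$ and a linear function turns $H_\gamma$ into an entropy and changes its divergence by $o(1)$. ∎

### 3.2 A bound for any number of classes

Define the regret

$$r(p,y)=p\cdot\ell(y)-\min_z p\cdot\ell(z).$$

It is nonnegative and convex in $p$, and $r(p,p)\le\varepsilon$. For each $p$ choose a best response $b(p)$, so that $r(p,b(p))=0$. The proper map $\ell\circ b$ is the properization studied by Brehmer and Gneiting (2020). We bound its distance from $\ell$.

**Lemma 2** *For all $p,y,i$ and $0<\tau\le1$,*

$$\ell_i(p)-\ell_i(y)\le\omega(\tau)+\frac{r(p,y)+\varepsilon}{\tau}.$$

*In particular, $\ell_i(p)-\ell_i(b(p))\le2\delta$.*

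*Proof* Let $q=(1-\tau)p+\tau u_i$. From $q\cdot\ell(q)\le q\cdot\ell(y)+\varepsilon$ we obtain

$$\tau(\ell_i(q)-\ell_i(y))\le(1-\tau)\,p\cdot(\ell(y)-\ell(q))+\varepsilon\le r(p,y)+\varepsilon.$$

Now use $|\ell_i(q)-\ell_i(p)|\le\omega(\tau)$. The last assertion is the case $\tau=\sigma$. ∎

This is the usual argument that bounds a gradient difference by a Bregman divergence. It gives only one sign, because we cannot move away from $u_i$ when $p_i=0$. Drori (2018) studied such domain obstructions for smooth convex functions by chaining inequalities along a segment. We use a geometrically spaced chain.

**Lemma 3** *For every $p$, $\|\ell(b(p))-\ell(p)\|_\infty\le11\,\Psi(\sigma)$.*

*Proof* Let $\tau\in[\sigma,1]$ attain the minimum defining $\Psi(\sigma)$, and set $Q=1+\tau/\sigma$. Write $y=b(p)$ and $y_v=(1-v)p+vy$. By convexity, $r(y_v,y)\le\varepsilon$ for $0\le v\le1$.

Fix $0<t\le1/Q$. The affine function $f(v)=y_v\cdot(\ell(y_t)-\ell(y))$ satisfies $f(0)\ge0$ and $f(t)\le\varepsilon$. Therefore $f(Qt)\le Q\varepsilon$, and

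$$r(y_{Qt},y_t)=f(Qt)+r(y_{Qt},y)\le(Q+1)\varepsilon.$$

Lemma 2 gives

$$\ell_i(y_{Qt})-\ell_i(y_t)\le\omega(\tau)+(Q+2)\varepsilon/\tau\le\omega(\tau)+4\delta\le5\omega(\tau).$$

Sum this over $t=Q^{-1},\dots,Q^{-m}$, where

$$m=\lceil\log(1/\sigma)/\log Q\rceil\le2\lambda_\sigma(1)/\lambda_\sigma(\tau).$$

Since $|y_{Q^{-m}}-p|\le\sigma$, we obtain $\ell_i(y)-\ell_i(p)\le\delta+5m\,\omega(\tau)\le11\Psi(\sigma)$. Lemma 2 bounds the opposite difference. ∎

### 3.3 A bound for a fixed number of classes

For small $L$, it is better to move away from the boundary before taking a best response.

**Lemma 4** *Some proper map is within $5\sqrt L\,\delta$ of $\ell$.*

*Proof* Let $e$ be the uniform distribution and $\tau=\sqrt L\,\sigma$. If $\tau>1/2$, the constant map $\ell(e)$ suffices, since $\omega(1)\le\delta/\sigma\le2\sqrt L\,\delta$.

Otherwise, write $p'=(1-\tau)p+\tau e$ and define

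$$g(p)=\ell(b(p'))+\frac{\tau}{1-\tau}\,\big[e\cdot(\ell(b(p'))-\ell(e))\big]\,\mathbf 1.$$

Then $(1-\tau)\,p\cdot g(q)=p'\cdot\ell(b(q'))-\tau\,e\cdot\ell(e)$, so $g$ is proper.

Fix $i$ and set $\kappa=\tau/L\le\sigma$. We can write $p'=(1-\kappa)z+\kappa u_i$ with $z\in\mathcal P_L$. Optimality of $y=b(p')$ gives

$$\kappa(\ell_i(y)-\ell_i(z))\le(1-\kappa)\,z\cdot(\ell(z)-\ell(y))\le\varepsilon.$$

Thus $\ell_i(y)-\ell_i(p')\le\varepsilon/\kappa+\delta\le2\sqrt L\,\delta$. By Lemma 2, the same bound holds in absolute value. Finally, $\tau\omega(1)\le\omega(\tau)\le\sqrt L\,\delta$, so

$$\|g(p)-\ell(p)\|_\infty\le2\sqrt L\,\delta+\omega(\tau)+2\tau\omega(1)\le5\sqrt L\,\delta.\qquad∎$$

Lemmas 1, 3 and 4 prove the upper bounds in parts 1 and 3 of Theorem 1.

### 3.4 Soft labels

A soft label $x$ and a hard label drawn from $x$ have the same mean. This forces their losses to vary in nearly the same way.

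**Lemma 5** *If $\mathcal T=\mathcal P_L$, then for all $x,y$,*

$$|D(x,y)-D(x,x)-x\cdot(\ell(y)-\ell(x))|\le15\,\Omega.$$

*Proof* Let $y_s=(1-s)y+sx$, and put

$$F_1(s)=D(x,y_s),\qquad F_2(s)=x\cdot\ell(y_s),\qquad G(s)=y\cdot\ell(y_s),\qquad F=F_1-F_2.$$

We must bound $|F(0)-F(1)|$. Consider a target that, with probability $1-s$, is a hard label drawn from $y$. With probability $s$, let it be $x$ (for $j=1$) or a hard label drawn from $x$ (for $j=2$). Its mean is $y_s$, so

$$s\,(F_j(s)-F_j(t))\le(1-s)(G(t)-G(s))+\varepsilon. \tag{6}$$

For $s,t>0$, divide (6) by $s$ and add the corresponding inequality for the other $j$, with $s$ and $t$ exchanged. This gives

$$|F(s)-F(t)|\le\Big(\frac1s-\frac1t\Big)(G(t)-G(s))+\varepsilon\Big(\frac1s+\frac1t\Big). \tag{7}$$

Now let $t=2^{-k}$ with $0\le k<N$, so that $\varepsilon\le t\omega(t)$. We have

$$G(t)-G(t/2)\le4t\omega(t).$$

For $t=1$ this follows from the modulus. For $t\le1/2$, (6) at the pair $(t,t/2)$ gives $(1-t)(G(t)-G(t/2))\le t\omega(t)+\varepsilon$, which implies it.

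Divide $[t/2,t]$ into $n$ intervals whose endpoints have equally spaced reciprocals. When (7) is summed over these intervals, the terms in $G$ telescope, and

$$|F(t/2)-F(t)|\le\frac{G(t)-G(t/2)}{nt}+\frac{4n\varepsilon}{t}\le\frac{4\omega(t)}n+\frac{4n\varepsilon}t.$$

With $n=\lceil\sqrt{t\omega(t)/\varepsilon}\,\rceil$, this is at most $12\sqrt{\varepsilon\omega(t)/t}$. Sum over $k$, and add $|F(0)-F(2^{-N})|\le2\delta\le3\Omega$. ∎

Suppose that $h$ gives error $\eta$ on hard labels. By the converse in Lemma 1, $D_h(x,y)$ is within $2\eta$ of $x\cdot(\ell(y)-\ell(x))$. Lemma 5 then proves the upper bound in part 2.

## 4 Worst-case analysis

### 4.1 Hard labels

Let $\theta$ take the values $0,1,0,1$ at four equally spaced points from $(1-\sigma)/2$ to $(1+\sigma)/2$. Interpolate linearly between these points, and keep $\theta$ constant outside them. With $y_1$ the first coordinate of $y$, define

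$$\ell_1(y)=\tfrac\delta3(1-\theta(y_1)),\qquad \ell_i(y)=\tfrac\delta3\,\theta(y_1)\quad(i\ge2).$$

This loss has modulus $\omega$ by (3). Its expectation is $\frac\delta3[p_1+(1-2p_1)\theta(y_1)]$. The estimate $y=p$ is optimal when $|1-2p_1|\ge\sigma$, and otherwise its regret is at most $\delta\sigma/3\le\varepsilon$.

Along the edge $y=tu_1+(1-t)u_2$, every entropy satisfies

$$\frac{d}{dt}D_h(u_1,y)=(1-t)(u_1-u_2)^T\nabla^2h(y)(u_1-u_2)\le0.$$

However, $\ell_1$ increases by $\delta/3$ on part of this edge. Hence $\Delta(D)\ge\delta/6$, which completes part 1.

### 4.2 Soft labels

A hard-label loss extends to soft labels by $D(d,y)=d\cdot\ell(y)$, with the same modulus and defect. Thus $W_L^{\rm soft}\ge W_L^{\rm hard}\ge\delta/6$. To obtain the term $\Omega$, we start from the weighted integral form of binary proper losses (Schervish 1989) and let the weight depend on the target.

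On $I_k=(2^{-k-1},2^{-k}]$, for $0\le k<N$, set

$$w(t)=w_k=2^{k+1}\big(\omega(2^{-k})-\omega(2^{-k-1})\big),\qquad \beta(t)=2^k\sqrt{\varepsilon w_k}.$$

Let both functions vanish on $[0,2^{-N}]$, and define

$$D(d,y)=\frac14\int_{y_1}^{d_1}(d_1-t)\,\big(w(t)+d_1\beta(t)\big)\,dt,\qquad S=\sum_{k=0}^{N-1}\sqrt{\varepsilon w_k}.$$

*Modulus.* The piecewise linear interpolant of $\omega$ at $0,2^{-N},\dots,\frac12,1$ is concave and lies below $\omega$. Its derivative dominates $w$. The integral of $w$ over an interval of length $\rho$ is therefore at most $\omega(\rho)$.

Also $\beta\le w/2+\varepsilon/(2t^2)$, and $\beta$ is supported in $[\sigma/2,1]$. There, the integral of $\varepsilon/(2t^2)$ over an interval of length $\rho$ is at most $\min\{2\varepsilon\rho/\sigma^2,\varepsilon/\sigma\}\le2\omega(\rho)$. So $D$ varies by at most $\frac14(\frac32+2)\omega(\rho)\le\omega(\rho)$.

*Defect.* Let $d_1$ have mean $m$ and variance $v$, noting that $v\le m$. The derivative of $4E\{D(d,y)\}$ at $y_1=t$ is, almost everywhere,

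$$(t-m)(w(t)+m\beta(t))-v\beta(t).$$

It is nonpositive for $t\le m$, so only $y_1>m$ can improve on the mean. If $I_k\cap(m,y_1)$ has length $\rho>0$, its contribution to four times the improvement is at most

$$m2^k\sqrt{\varepsilon w_k}\,\rho-w_k\rho^2/2\le(m2^k)^2\,\varepsilon/2.$$

Only indices with $m2^k<1$ occur. The total is at most $2\varepsilon/3$, so $\operatorname{def}(D)\le\varepsilon$.

*Distance.* The difference $D(d,u_2)-D(d,u_1)$ equals $Sd_1^2/8$ plus an affine function of $d$. For a Bregman divergence this difference is affine. Every affine approximation to $t^2$ on $[0,1]$ has uniform error at least $1/8$. Hence $\Delta(D)\ge S/128$.

Finally, $\omega(2^{-k})\le\delta+\sum_{j=k}^{N-1}2^{-j-1}w_j$. Subadditivity of the square root gives

$$\Omega\le\sum_{k<N}\sqrt{\varepsilon\delta\,2^k}+\sum_{j<N}\sqrt{\varepsilon w_j}\sum_{k\le j}2^{(k-j-1)/2}\le4\delta+3S\le408\,W_L^{\rm soft}.$$

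This completes part 2.

### 4.3 Many classes

We now add up the costs of nearly optimal decisions in $n$ cost-sensitive problems on a tree. The resulting loss varies only logarithmically with the estimate, yet it is far from every proper map. The last step uses a familiar idea from the geometry of Banach spaces: a bounded concave function is almost affine at some split of a long dyadic martingale (see Pisier 1975).

**Lemma 6** *Let $s>0$ and suppose that $n=\lfloor\log_2(1/s)\rfloor-4\ge164$. For some finite $L$, there is a hard-label loss with modulus $40\lambda_s$, defect at most $2ns$, and $\Delta(D)\ge n/4$.*

*Proof* Take a complete binary tree of depth $M\ge8n/s^2$. There is one class for each leaf, and one further class, called a *tag*, for each node. The actions are the nodes and an extra action $*$.

Write $\mu\preceq\nu$ if $\mu$ lies on the path from the root to $\nu$, and make $*$ the greatest element of this order. For a node $\mu$, let

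$$A_\mu(p)=1-p(\{\text{leaves }i:\mu\preceq i\}),\qquad T_\mu(p)=p(\{\text{tags }\nu:\nu\not\preceq\mu\}).$$

Set $A_*=1/4$ and $T_*=0$. We use two properties:

- $T_\mu$ is nonincreasing in the order $\preceq$.
- The actions with $A_\mu(p)<1/2$ form a chain, because incomparable nodes have disjoint sets of leaves.

For $j=1,\dots,n$, define the expected costs

$$c_j(\mu,p)=2^{-j}A_\mu(p)+T_\mu(p)=p\cdot c_j(\mu).$$

The cost vectors $c_j(\mu)$ have entries in $[0,2]$.

*The loss and its defect.* Let $\xi$ be uniform on $[s,2s]$. An action within $\xi$ of optimal in problem $j$ costs at most $2^{-j}/4+2s$. Since $2^{-j}\ge16s$, it has $A_\mu\le3/8$. These actions therefore form a chain. Let $\mu_j(p,\xi)$ be its greatest element, and put

$$\ell(p)=\sum_{j=1}^nE_\xi\{c_j(\mu_j(p,\xi))\}.$$

Each decision has regret at most $2s$ under $p$, so the defect is at most $2ns$. All coordinates of $\ell$ lie in $[0,n+1]$.

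*The modulus.* Let $U$ be a nonempty set of actions that is closed upward under $\preceq$, and define

$$\gamma_j(p)=\min_{\mu\in U}c_j(\mu,p)-\min_\mu c_j(\mu,p).$$

The selected action lies outside $U$ exactly when $\xi<\gamma_j(p)$. Thus

$$P\{\mu_j(p,\xi)\notin U\}=\chi(\gamma_j(p)),\qquad \chi(a)=\min\{1,\max\{0,a/s-1\}\}. \tag{8}$$

Each $\gamma_j$ is $4$-Lipschitz. If $|p-p'|=t$, the probability (8) therefore changes by at most $\min\{1,4t/s\}$.

Few of these probabilities can change together, because

$$\gamma_{j-1}(p)\ge2\gamma_j(p)\qquad(2\le j\le n). \tag{9}$$

To prove (9), assume $\gamma_j(p)>0$. Let $\mu'\notin U$ minimize $c_j(\cdot,p)$, and let $\mu$ minimize $c_{j-1}(\cdot,p)$ over $U$. Comparison with $*\in U$ gives $A_\mu,A_{\mu'}\le1/4$, so the two actions are comparable. Since $U$ is closed upward, $\mu'\prec\mu$, and hence $T_\mu-T_{\mu'}\le0$. Therefore

$$\gamma_{j-1}(p)\ge2^{1-j}(A_\mu-A_{\mu'})+T_\mu-T_{\mu'}\ge2\big(c_j(\mu,p)-c_j(\mu',p)\big)\ge2\gamma_j(p).$$

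If $\chi(\gamma_j(p))\ne\chi(\gamma_j(p'))$, the larger of the two gaps lies in $[s,2s+4t]$. By (9), at each of $p$ and $p'$ at most $\log_2(4+8t/s)$ gaps lie in that interval. Consequently $\Theta_U=\sum_j\chi(\gamma_j)$ satisfies

$$|\Theta_U(p)-\Theta_U(p')|\le2\log_2(4+8t/s)\min\{1,4t/s\}\le29\,\lambda_s(t). \tag{10}$$

For the last inequality, use $t/s\le\lambda_s(t)$ when $t\le s$, and $\log_2(4+8t/s)\le4\lambda_s(t)$ when $t\ge s$.

The terms $T$ contribute nothing to the loss of a leaf. To the loss of tag $\nu$ they contribute $\Theta_{U_\nu}$, where $U_\nu=\{\mu:\nu\preceq\mu\}$. The terms $A$ contribute to the loss of class $i$ the amount

$$\sum_j2^{-j}\Big(\tfrac14+\tfrac34P\{\mu_j\ne*\}-P\{\mu_j\preceq i\}\Big),$$

where the last probability is omitted if $i$ is a tag. This amount lies in $[0,1]$. Both probabilities have the form (8), so it changes by at most $7\lambda_s(t)$. Together with (10), this proves the modulus bound.

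*The distance.* Let $q_\mu$ be uniform on the leaves of the subtree rooted at $\mu$, and let $\nu$ be a child of $\mu$. Under $q_\nu$, action $\nu$ costs zero, so $\Theta_{U_\nu}(q_\nu)=0$. Under $q_\mu$, action $\mu$ costs zero, while every action in $U_\nu$ costs at least $2^{-j}/4\ge4s$. So $\Theta_{U_\nu}(q_\mu)=n$. Writing the subscript $\nu$ for the coordinate of tag $\nu$, we obtain

$$\ell_\nu(q_\mu)-\ell_\nu(q_\nu)\ge n-1. \tag{11}$$

Suppose that an entropy $h$ gives error $\eta\le n$. Let $g$ be the proper map from the converse in Lemma 1. The values of $H(p)=p\cdot g(p)$ lie in an interval of length $4n$. For a node $\mu$ with children $\nu,\nu'$, let

$$J_\mu=H(q_\mu)-\tfrac12\big(H(q_\nu)+H(q_{\nu'})\big)=\tfrac12\big(D_h(q_\nu,q_\mu)+D_h(q_{\nu'},q_\mu)\big).$$

Average $J_\mu$ over the nodes of each depth. The sum of these $M$ averages telescopes and is at most $4n$. Some node therefore has $J_\mu\le4n/M$, and at that node $D_h(q_\nu,q_\mu)\le s^2$.

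Put $z=(1-s)q_\nu+sq_\mu$ and $z'=(1-s)q_\mu+su_\nu$. From $z\cdot g(z)\le z\cdot g(q_\mu)$ we get

$$s\,D_h(q_\mu,z)\le(1-s)\,q_\nu\cdot(g(q_\mu)-g(z))\le D_h(q_\nu,q_\mu)\le s^2.$$

From $z'\cdot g(z')\le z'\cdot g(z)$ we then get

$$s\,(g_\nu(z')-g_\nu(z))\le(1-s)\,q_\mu\cdot(g(z)-g(z'))\le D_h(q_\mu,z)\le s.$$

On the other hand, $|z-q_\nu|\le s$ and $|z'-q_\mu|\le s$. The modulus bound and (11) give

$$g_\nu(z')-g_\nu(z)\ge n-81-2\eta.$$

It follows that $\eta\ge(n-82)/2\ge n/4$. ∎

To complete part 3, take $s=\sigma_*$ and $n=\lfloor\log_2(1/s)\rfloor-4$, so that $n\le\lambda_s(1)\le n+6$. If $n<164$, then $\Psi(s)\le170\,\delta$ by (3) and (4), and Sect. 4.1 suffices.

Otherwise, multiply the loss of Lemma 6 by

$$\kappa=\frac{\Psi(s)}{60\,\lambda_s(1)}.$$

For $t\ge s$, the definition of $\Psi$ gives $40\kappa\lambda_s(t)\le\omega(t)$. For $t<s$, the same inequality follows from $\kappa\le\omega(s)/60$, $\lambda_s(t)\le3t/(2s)$ and concavity. The scaled loss thus has modulus $\omega$. Its defect is at most $2ns\kappa\le s\Psi(s)=\varepsilon$, and its distance is at least $\kappa n/4\ge\Psi(s)/250$. This finishes the proof of Theorem 1. ∎

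## 5 Examples

Table 1 evaluates Theorem 1 as $\varepsilon\to0$, with $\Lambda=\log(1/\varepsilon)$. The last two moduli are given by their formulas near zero, where they are concave, and are constant afterwards. Implied constants may depend on the modulus, and on $L$ in the columns where $L$ is fixed.

**Table 1** Order of the worst distance to a Bregman divergence. Here $\delta=\sqrt\varepsilon$ in the first row and $\delta=\varepsilon^{\alpha/(1+\alpha)}$ in the second.

| $\omega(t)$ | Hard, fixed $L$ | Soft, fixed $L$ | Hard, all $L$ | Soft, all $L$ |
|---|---|---|---|---|
| $t$ | $\delta$ | $\delta\Lambda$ | between $\delta\sqrt\Lambda$ and $\delta\Lambda$ | $\delta\Lambda$ |
| $t^\alpha$, $0<\alpha<1$ | $\delta$ | $\delta$ | between $\delta\Lambda^{1/(1+\alpha)}$ and $\delta\Lambda$ | same order as hard |
| $\exp(-(\log\frac1t)^\gamma)$, $0<\gamma<1$ | $\delta$ | $\delta$ | $\delta\Lambda^\gamma$ | $\delta\Lambda^\gamma$ |
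| $(\log\frac1t)^{-a}$, $a>0$ | $\delta$ | $\delta$ | $\delta$ | $\delta$ |

To verify the entries, note that $N\asymp\Lambda$. In the first row every term of $\Omega$ equals $\delta$. In the other rows the terms eventually grow geometrically, so $\Omega\asymp\delta$.

For $\omega(t)=t^\alpha$ with $0<\alpha\le1$, we have $\Psi(s)\asymp s^\alpha\log(1/s)$. Hence $\sigma_*\asymp(\varepsilon/\Lambda)^{1/(1+\alpha)}$, and $\Psi(\sigma_*)=\varepsilon/\sigma_*\asymp\delta\Lambda^{1/(1+\alpha)}$.

In the third row, put $B=\log(1/s)$ and $t=se^x$ with $0\le x\le B$. Up to constants, $\omega(t)/\omega(s)$ lies between $\exp(\gamma xB^{\gamma-1})$ and $\exp(xB^{\gamma-1})$, while $\lambda_s(t)\asymp1+x$. Minimizing over $x$ gives $\Psi(s)\asymp\omega(s)B^\gamma$. By (4), $\omega(\sigma_*)\asymp\omega(\sigma)$, so the two bounds in part 3 have the same order.

The fourth row follows from (5), since $\omega(\sqrt\sigma)\asymp\delta$.

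## 6 Conclusions

The characterization of posterior probability estimators by Bregman divergences is stable for every modulus of continuity, uniformly in the number of classes. For fixed $L$ we have found the exact order of the error for both kinds of labels. We have also shown that an unrestricted number of classes has a real cost: a factor of order exactly $\Lambda^\gamma$ for the third family in Table 1, and an unbounded factor for Lipschitz and Hölder losses with hard labels.

The uniform rate is not determined in every case. For Hölder moduli, and for the Lipschitz modulus with hard labels, our bounds agree in the power of $\varepsilon$ but not in the power of the logarithm. We do not claim that the factor $\sqrt L$ is optimal. Losses that are unbounded at the boundary, such as the cross entropy, fall outside our hypotheses.
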